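# Locally Private Sparse Regression: Optimal Rates and the Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), each user randomizes their own record before a server sees it. For $s$-sparse linear regression in $d$ dimensions, the known upper and lower bounds on the squared error differ by a factor of $d$ without interaction and by a factor of $s$ with it. We close both gaps. Our upper bounds for this problem carry a recent method for label-private reward estimation over to private features. The method combines randomized response, debiasing and iterative hard thresholding.

For bounded data with an unknown, well-conditioned covariance, and $n$ large enough, the minimax rate is $\Theta(sd^2\log(ed/s)/(n\varepsilon^2))$ with one round and $\Theta(sd/(n\varepsilon^2))$ with sequential interaction. We also locate the transition. At small fixed error, the required sample size is quadratic in $d$ with $s-1$ rounds and nearly linear in $d$ with $s$ rounds.

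For preference labels from the Bradley–Terry–Luce model, the interactive rate is unchanged, but the one-round rate is $\Theta_s(d^{s/2+1}\log d/(n\varepsilon^2))$ for every even $s$. Each of our protocols asks a user for a single bit.

## 1 Introduction

Sparse linear models are a standard tool when features are many and few of them matter. Often the records belong to people who do not trust the party fitting the model. Local privacy protects them, at a cost in samples and in communication. A protocol that collects all reports at once is much easier to deploy than one that adapts its questions, so it matters how much accuracy each round buys.

For sparse linear regression this has been open since the work of Wang and Xu [2]. The best bounds we know of, shown in Table 1, are due to Zhu et al. [3]. Their upper bounds are still quoted as current in [4]. They do not determine whether interaction improves the dependence on $d$ at all.

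**Table 1.** Squared $\ell_2$ error in units of $1/(n\varepsilon^2)$, for large $n$. Previous bounds are from [3]. BTL denotes the Bradley–Terry–Luce model.

| Setting | Previous upper | Previous lower | This paper |
|---|---|---|---|
| Linear, one round | $\widetilde O(sd^2)$ | $\Omega(sd\log d)$ | $\Theta(sd^2\log(ed/s))$ |
| Linear, sequential | $\widetilde O(s^2d)$ | $\Omega(sd)$ | $\Theta(sd)$ |
| BTL, one round, even $s$ | – | – | $\Theta_s(d^{s/2+1}\log d)$ |
| BTL, sequential | – | – | $\Theta(sd)$ |

Our thresholding protocols follow the reward estimator of Ding et al. [1] for private labels and public features. There, the gradient is affine in the label. One randomized bit per user therefore gives an unbiased gradient at every parameter value, and iterative hard thresholding (IHT) runs as post-processing.

One way to measure the cost of private features is to count the private statistics in which an estimating equation is affine. The gradient at one fixed parameter involves $d$ statistics. The least-squares gradient at all parameters involves about $d^2$. Most of those concern irrelevant features, which leads to our question.

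> *Can sparsity spare a protocol with few rounds from paying for all of these statistics?*

We show that it cannot. Our contributions are as follows.

- **Minimax rates for sparse linear regression.** We determine the one-round and sequential rates up to constants. The one-round lower bound improves on the previous one by a factor of about $d$.
- **The number of rounds.** Reaching error $\alpha$ with a sample size nearly linear in $d$ takes $\Theta(\min\{s,\log(1/\alpha)\})$ rounds. For small $\alpha$, the threshold is exactly $s$.
- **Preference feedback.** For the BTL model, the one-round exponent of $d$ is $s/2+1$ for even $s$. The upper bound uses an estimating equation that divides the support between the two label values.

## 2 Related Work

**Locally Private Sparse Estimation.** Duchi, Jordan and Wainwright [5] and Duchi and Rogers [6] showed that sparsity does not remove the polynomial dependence on $d$ in local mean estimation. Acharya et al. [7] showed that interaction saves a logarithmic factor for sparse means. Our halving step adapts the adaptive sensing idea behind such savings [15] to gradient steps, which need not be sparse. For regression, [2] proved lower bounds for $s=1$ and proposed an interactive IHT method. Its analysis was corrected in [3], which also gave a non-interactive algorithm. Our upper bounds follow the design of [1], with the relaxed sparsity of Jain, Tewari and Kar [16] and surrogate gradients as in Loh and Wainwright [17].

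**Interaction in Local Privacy.** Kasiviswanathan et al. [9] separated interactive from non-interactive protocols. Smith, Thakurta and Upadhyay [10] raised the question for convex learning, and strong separations are known for large-margin classification and convex optimization [11, 12]. Joseph, Mao and Roth [13] separated consecutive numbers of rounds by pointer chasing. Our round lower bound embeds pointer chasing in a well-specified regression model, through a tridiagonal quadratic of the kind used for first-order lower bounds [20]. Dagan and Shamir [14] proved a $d^2$ cost for finding a correlated pair under communication limits. Our information inequality is the $\chi^2$ contraction of [5, 8]. Exponentially weighted estimating equations for logistic models appear in [18, 19].

## 3 Preliminaries

Each of $n$ users holds an independent copy of $(x,y)\in\mathbb R^d\times\mathbb R$ with
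$$\mathbb E[y\mid x]=\psi(\langle\theta^*,x\rangle).$$
The *linear model* has $\psi(u)=u$. The *BTL model* has $y\in\{\pm1\}$ and $\psi(u)=\tanh(u/2)$, so that $\mathbb P(y=1\mid x)=1/(1+e^{-\langle\theta^*,x\rangle})$. In that model, $x$ is the difference between the feature vectors of two responses.

**Assumption 3.1 (Boundedness).**

- (a) $\theta^*\in\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}$.
- (b) $\|x\|_\infty\le1$ and $|y|\le1$.
- (c) The matrix $\Sigma=\mathbb E[xx^\top]$ satisfies $\mu I\preceq\Sigma\preceq\gamma I$.

The distribution of $x$ is otherwise unknown. We fix constants $0<\mu\le1/2$ and $\gamma\ge3/2$, on which asymptotic notation may depend. A subscript $s$ allows further dependence on $s$. Throughout, $2\le s\le d/4$ and $0<\varepsilon\le1$.

**Definition 3.2 (Local protocols).** A channel $Q$ is $\varepsilon$-LDP if $Q(E\mid\omega)\le e^\varepsilon Q(E\mid\omega')$ for all events $E$ and records $\omega,\omega'$. An *$r$-round protocol* divides the users into $r$ groups. In round $t$, each user in group $t$ sends one message through an $\varepsilon$-LDP channel. The channel may depend on the user's index, on public randomness, and on messages from earlier rounds.

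We write
$$\mathfrak M_r=\inf\ \sup\ \mathbb E\|\hat\theta-\theta^*\|_2^2,$$
where the infimum is over $r$-round protocols and estimators, and the supremum is over distributions satisfying Assumption 3.1. We write $\mathfrak M_\infty$ when the number of rounds is unrestricted.

The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude, and $\|v\|_{(k)}=\|\mathcal H_k(v)\|_2$. The Euclidean projection $\Pi$ onto the unit $\ell_1$ ball neither enlarges supports nor increases the distance to $\theta^*$. We set
$$\beta=\frac{\mu}{6\gamma},\qquad \rho=1-\beta,\qquad k=\lceil 6s/\beta^2\rceil .$$

## 4 Locally Private Sparse Estimation

All our protocols use debiased randomized response (RR) [21]. Let $c_\varepsilon=(e^\varepsilon+1)/(e^\varepsilon-1)\le3/\varepsilon$. To *report* a statistic $u\in[-\Lambda,\Lambda]$, a user sends a random sign with mean $u/(\Lambda c_\varepsilon)$. The server multiplies it by $\Lambda c_\varepsilon$.

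Each sign has probability between $1/(1+e^\varepsilon)$ and $e^\varepsilon/(1+e^\varepsilon)$, so the report is $\varepsilon$-LDP. The average of $m$ debiased reports has mean $\mathbb Eu$ and is sub-Gaussian with variance proxy $9\Lambda^2/(m\varepsilon^2)$. Every user reports once, so all protocols below are private. The proofs are in Appendix B.

### 4.1 Interactive Protocols

With interaction, only the gradient at the current iterate has to be privatized. Define the population step
$$w(\theta)=\theta+\gamma^{-1}\,\mathbb E\big[x\,(y-\psi(\langle\theta,x\rangle))\big].$$
To *measure coordinate $j$ with $m$ users*, we have $m$ new users report $x_j(y-\psi(\langle\theta,x\rangle))\in[-2,2]$. Substituting their debiased average for the expectation gives an unbiased estimate $\hat w_j$.

> **Algorithm 1: Interactive RR + IHT**
>
> Set $\theta^0=0$. For $t=0,\dots,T-1$:
> 1. Estimate $w(\theta^t)$ in one of two ways.
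>    - *Direct:* measure every coordinate with $m_t$ users and set $v=\mathcal H_k(\hat w)$.
>    - *Halving:* let $v$ be the output of Algorithm 2 with $m=m_t$.
> 2. Set $\theta^{t+1}=\Pi(v)$.
>
> Output $\theta^T$.

> **Algorithm 2: Halving**
>
> Set $A_0=[d]$. For $i=0,1,\dots$:
> 1. Measure each $j\in A_i$ with $\lceil m(6/5)^i\rceil$ users, obtaining $\hat w^{(i)}_j$.
> 2. If $|A_i|\le2k$, output these values on $A_i$ and zero elsewhere.
> 3. Otherwise let $A_{i+1}$ consist of the $\lceil|A_i|/2\rceil$ coordinates with largest $|\hat w^{(i)}_j|$.

**Theorem 4.1.** *Let $0<\alpha\le1/2$. In either model, Algorithm 1 with suitable $T$ and $m_t$ achieves $\mathbb E\|\theta^T-\theta^*\|_2^2\le\alpha^2$ using*

- *(a) $O(\log(1/\alpha))$ rounds and $O\big(sd\log(ed/s)/(\alpha^2\varepsilon^2)\big)$ users with the direct option;*
- *(b) $O(\log d\cdot\log(1/\alpha))$ rounds and $O\big(sd/(\alpha^2\varepsilon^2)\big)$ users with the halving option.*

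*In particular, $\mathfrak M_\infty=O(sd/(n\varepsilon^2))$.*

**Theorem 4.2.** *In either model, $\mathfrak M_\infty=\Omega\big(\min\{sd/(n\varepsilon^2),\,1/s\}\big)$.*

For linear regression, the rate in Theorem 4.2 is due to [3]. We include a short proof that also covers BTL labels. The cap $1/s$ comes from the constraint $\|\theta^*\|_1\le1$.

### 4.2 One-Round Protocols

In the linear model, $w(\theta)=\theta+(b-\Sigma\theta)/\gamma$ with $b=\mathbb E[xy]$. As in [1], we privatize once and then iterate at no further privacy cost.

> **Algorithm 3: One-Round RR + IHT**
> 1. Assign $\lfloor n/(2d^2)\rfloor$ users to each statistic $x_jy$, and to $x_jx_l$ for each ordered pair $(j,l)$.
> 2. Let $\hat b$ and $\hat\Sigma$ be the debiased averages.
> 3. From $\theta^0=0$, iterate $\theta^{t+1}=\Pi\,\mathcal H_k\big(\theta^t+(\hat b-\hat\Sigma\theta^t)/\gamma\big)$ for $\lceil\beta^{-1}\log n\rceil$ steps. Output the last iterate.

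**Theorem 4.3.** *In the linear model, let $\Delta=sd^2\log(ed/s)/(n\varepsilon^2)$. Algorithm 3 has risk $O(\Delta)$, and $\mathfrak M_1=\Omega(\min\{\Delta,1/s\})$.*

In the hard instances, just one feature is correlated with the label. The other relevant features are visible only through their correlations with that one. A one-round protocol does not know which feature it is, and so must cover all pairs.

**Remark 4.4 (Sub-Gaussian data).** The bounds of [3] are stated for sub-Gaussian data, and Theorems 4.1–4.3 settle the linear rates there too, up to logarithms.

For the lower bounds, our designs are centered and have density at most $3/2$ on the hypercube, so they are sub-Gaussian with constant norm. They also satisfy $\|\Sigma^{-1}\|_{\infty\to\infty}\le2$.

For the upper bounds, replace Assumption 3.1(b) by constant sub-Gaussian norms for $x$ and $y$. Every reported statistic is then sub-exponential with constant norm. Clipping it at $\Lambda=C\log(nd)$ changes its mean by at most $(nd)^{-2}$. This moves each population step by $O(1/n)$ in $\ell_2$ and multiplies the noise by $O(\Lambda)$. The same proofs give the same rates with an extra factor of $\log^2(nd)$.

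With preference labels, second moments no longer suffice.

**Theorem 4.5.** *In the BTL model,*
$$\Omega_s\Big(\min\Big\{1,\frac{d^{\lfloor s/2\rfloor+1}\log d}{n\varepsilon^2}\Big\}\Big)\ \le\ \mathfrak M_1\ \le\ O_s\Big(\frac{d^{\lceil s/2\rceil+1}\log d}{n\varepsilon^2}\Big).$$

**Remark 4.6.** The bounds match for even $s$. The logistic gradient at an $s$-sparse parameter depends jointly on $s$ features, which suggests an exponent near $s$. It can be halved because the odds $e^{\langle\theta,x\rangle}$ factor over the two halves of the support. With public features, the one-round estimator of [1] has no polynomial dependence on $d$. Theorem 4.5 shows that with private features, no exponent independent of $s$ is possible.

### 4.3 The Number of Rounds

**Theorem 4.7.** *In the linear model:*

- *(a) $\mathfrak M_s=O\big(s^8d\log d/(n\varepsilon^2)\big)$.*
- *(b) If $r<s$ and $n\le d^2/(288(r+1)^2\varepsilon^2)$, then $\mathfrak M_r\ge\frac14\,16^{-(r+1)}$.*

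**Remark 4.8.** Fix $s$ and $\alpha<4^{-s}/2$, and let $d$ grow. By Theorems 4.2, 4.3 and 4.7, the number of users needed for risk $\alpha^2$ is
$$\widetilde\Theta(d^2/\varepsilon^2)\ \text{ for every } r<s,\qquad \widetilde\Theta(d/\varepsilon^2)\ \text{ for every } r\ge s.$$
For general $\alpha\le1/2$, combining Theorems 4.1(a) and 4.7 puts the transition at $\Theta(\min\{s,\log(1/\alpha)\})$ rounds. In particular, when $s\ge\log(1/\alpha)$, the logarithmic number of IHT iterations is optimal among all protocols whose sample size is nearly linear in $d$.

## 5 Conclusion

Debiased randomized response with hard thresholding attains the minimax rate for locally private sparse linear regression, both with and without interaction. Interaction saves a factor of about $d$, and at high accuracy this saving appears only at round $s$. For BTL labels, the saving is a power of $d$ that grows linearly with $s$. The BTL exponent for intermediate numbers of rounds remains open.

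## Appendix A. Supporting Lemmas and Facts

Let $S=\operatorname{supp}\theta^*$. An unmarked vector norm is Euclidean.

**Fact A.1.** *If $\|\theta\|_1\le1$, then $\|w(\theta)-\theta^*\|\le(1-2\beta)\|\theta-\theta^*\|$.*

*Proof.* Both links satisfy $1/3\le\psi'\le1$ on $[-1,1]$. By the mean value theorem, $w(\theta)-\theta^*=(I-H/\gamma)(\theta-\theta^*)$ for a symmetric $H$ with $\Sigma/3\preceq H\preceq\Sigma$. ∎

**Lemma A.2.** *For every $v$, $\|\mathcal H_k(v)-\theta^*\|\le(1+\beta)\|v-\theta^*\|_{(2k)}$.*

*Proof.* We may assume $k<d$. Let $A$ be the retained set. Then
$$\mathcal H_k(v)-\theta^*=(v-\theta^*)_{A\cup S}-v_{S\setminus A}.$$
The set $A\setminus S$ has at least $k-s$ entries, each at least as large in magnitude as any entry in $S\setminus A$. Hence
$$\|v_{S\setminus A}\|^2\le\frac{s}{k-s}\|(v-\theta^*)_{A\setminus S}\|^2,$$
and $s/(k-s)\le\beta^2$. ∎

**Fact A.3.** *Let $\zeta\in\mathbb R^d$ and $E\in\mathbb R^{d\times d}$ have independent, centered, sub-Gaussian entries with variance proxy $\nu^2$. Then*
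$$\mathbb E\|\zeta\|_{(2k)}^2+\mathbb E\max_{|I|,|J|\le2k}\|E_{IJ}\|_{\rm op}^2=O\big(\nu^2s\log(ed/s)\big).$$

*Proof.* Take a $1/4$-net of the unit sphere on each support of size $\min(2k,d)$. The nets contain $\exp(O(s\log(ed/s)))$ points in total. Each norm is at most twice the maximum of the corresponding linear or bilinear form over net points. Each such form has variance proxy $\nu^2$, so a union bound gives the claim. ∎

**Lemma A.4 (Halving).** *Fix $\theta$ with $\|\theta\|_1\le1$. Put $w=w(\theta)$ and $\nu^2=36/(\gamma^2\varepsilon^2m)$. Algorithm 2 uses at most $10md$ users and $O(\log d)$ rounds, and its output satisfies*
$$\big(\mathbb E\|v-\theta^*\|^2\big)^{1/2}\le(1+\beta)\|w-\theta^*\|+6\sqrt k\,\nu .$$

*Proof.* Let $L$ be the last stage and $d_i=|A_i|$. For $i<L$ we have $d_{i+1}>k$ and $\frac32d_{i+1}\le d_i\le2d_{i+1}$. So $L=O(\log d)$, and the number of users is at most
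$$\sum_i d(2/3)^i\cdot2m(6/5)^i=10md.$$
Given $A_i$, the measurements at stage $i$ are unbiased with variance at most $\nu_i^2=(5/6)^i\nu^2$. Note that $\sum_i\nu_i^2\le6\nu^2$.

Let $\tilde w_j=w_j+\zeta_j$ be the last measurement of coordinate $j$. Then
$$v-\theta^*=(w-\theta^*)_{A_L\cup S}+\zeta_{A_L\cup S}-\tilde w_{S\setminus A_L}.$$
Summing the noise on $S$ over all stages gives
$$\mathbb E\|\zeta_{A_L\cup S}\|^2\le2k\nu^2+6s\nu^2\le5k\nu^2.$$

As in Lemma A.2, the coordinates of $S$ discarded at stage $i$ contribute at most $\frac{2s}{d_{i+1}}\|(\hat w^{(i)}-\theta^*)_{A_i}\|^2$ to $\|\tilde w_{S\setminus A_L}\|^2$. Since $\sum_{i<L}1/d_{i+1}\le3/k$,
$$\mathbb E\|\tilde w_{S\setminus A_L}\|^2\le\sum_{i<L}\frac{2s}{d_{i+1}}\big(\|w-\theta^*\|^2+d_i\nu_i^2\big)\le\beta^2\|w-\theta^*\|^2+12k\nu^2 .$$
Minkowski's inequality and $\sqrt5+\sqrt{12}<6$ finish the proof. ∎

In the lower bounds, records lie in $\{\pm1\}^{d+1}$. Densities, inner products of functions, and Fourier coefficients $\hat f$ refer to the uniform measure. We write $Qp$ for the law of a message when the record has density $p$.

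**Lemma A.5 (cf. [5, 8]).** *Let $(p,p')$ be a random pair of densities such that $\mathbb E\langle f,p-p'\rangle^2\le\lambda$ for every fixed $f$ with $|f|\le1$. Then every fixed $\varepsilon$-LDP channel satisfies*
$$\mathbb E\,\mathrm{KL}(Qp\,\|\,Qp')\le9\varepsilon^2\lambda.$$

*Proof.* Let $\bar Q$ be the law of the message for a uniform record. Let $q_z(\omega)$ be the density of $Q(\cdot\mid\omega)$ with respect to $\bar Q$ at $z$. Privacy gives $e^{-\varepsilon}\le q_z\le e^\varepsilon$, so $|q_z-1|\le(e-1)\varepsilon$. Bounding KL by $\chi^2$,
$$\mathrm{KL}(Qp\|Qp')\le\int\frac{\langle q_z-1,p-p'\rangle^2}{\langle q_z,p'\rangle}\,d\bar Q(z)\le e\int\langle q_z-1,p-p'\rangle^2\,d\bar Q(z).$$
Take expectations and use $e(e-1)^2<9$. ∎

## Appendix B. Main Proofs

In each upper bound, if $n$ is too small to form the required groups, the claimed risk is at least a constant and we output $0$. In each lower bound we condition on the public randomness and write $Z$ for the transcript.

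### B.1 Proof of Theorem 4.1

Let $L_0=\log(ed/s)$ for the direct option and $L_0=1$ for halving. Put $e_t=(\mathbb E\|\theta^t-\theta^*\|^2)^{1/2}$.

Condition on $\theta^t$. For the direct option, apply Lemma A.2 and Fact A.3. For halving, apply Lemma A.4. Together with Fact A.1 and $(1+\beta)(1-2\beta)\le\rho$, these give
$$e_{t+1}\le\rho\,e_t+C\sqrt{\frac{sL_0}{\varepsilon^2m_t}} .$$
Choose
$$T=\lceil\beta^{-1}\log(2/\alpha)\rceil,\qquad m_t=\lceil M\rho^{T-1-t}\rceil,\qquad M=\frac{C'sL_0}{\alpha^2\varepsilon^2}.$$
Since $e_0\le1$, a large enough $C'$ gives
$$e_T\le\rho^T+C\sqrt{\frac{sL_0}{\varepsilon^2M}}\sum_{i\ge0}\rho^{i/2}\le\alpha .$$
The number of users is at most $10d(M/\beta+T)=O(dM)$. Each iteration takes one round with the direct option and $O(\log d)$ rounds with halving. ∎

### B.2 Proof of Theorem 4.2

Let $\tau^2=\min\{d/(144n\varepsilon^2),\,1/s^2\}$. Draw $\theta^\circ$ uniformly among vectors with $s-1$ nonzero entries, each $\pm\tau$. Draw $J$ uniformly outside its support and a uniform sign $\sigma$. Set $\theta^*=\theta^\circ+\sigma\tau e_J$, let $x$ be uniform on the hypercube, and let $y\in\{\pm1\}$ follow the model.

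Write $h=\langle\theta^\circ,x\rangle$ and
$$\psi_\pm(h)=\tfrac12\big(\psi(h+\tau)\pm\psi(h-\tau)\big).\tag{1}$$
The record density is $p=\bar p+\sigma yx_J\psi_-(h)$, where $\bar p=1+y\psi_+(h)$ is a density that does not depend on $(J,\sigma)$.

Fix $\theta^\circ$. The functions $yx_j\psi_-(h)$, for $j$ outside its support, are orthogonal and have norm at most $\tau$. By Bessel's inequality, Lemma A.5 applies with $\lambda=2\tau^2/d$.

Consider a reference run in which all records have density $\bar p$. Its channels are independent of $(J,\sigma)$. By the chain rule, the expected KL divergence from the reference transcript to the true one is at most $18n\varepsilon^2\tau^2/d\le1/8$. By Pinsker's inequality, their expected total variation distance is at most $1/4$.

The event $\sigma\hat\theta_J\le0$ has probability at least $1/2$ in the reference run, and hence at least $1/4$ in the true run. Given $\theta^*$ and the true transcript, $J$ is uniform on $S$. Therefore
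$$\mathbb E\|\hat\theta-\theta^*\|^2\ge s\,\mathbb E(\hat\theta_J-\theta^*_J)^2\ge s\tau^2/4.\qquad∎$$

### B.3 Proof of Theorem 4.3

**Upper bound.** Let
$$G=\|\hat b-b\|_{(2k)}+\max_{|I|,|J|\le2k}\|(\hat\Sigma-\Sigma)_{IJ}\|_{\rm op}.$$
Every iterate is $k$-sparse and has norm at most one. Fact A.1 and Lemma A.2 therefore give, deterministically,
$$\|\theta^{t+1}-\theta^*\|\le\rho\|\theta^t-\theta^*\|+2G/\gamma.$$
The final error is at most $1/n+2G/(\beta\gamma)$. Fact A.3 with $\nu^2=O(d^2/(n\varepsilon^2))$ gives $\mathbb EG^2=O(\Delta)$.

**Construction for the lower bound.** Reserve $\lceil d/2\rceil$ coordinates and draw an *anchor* $a$ uniformly from them. From the other coordinates form $s-1$ disjoint blocks of size $D=\lfloor d/(2s)\rfloor\ge2$. Let $u$ have one entry $\pm\tau$ in each block, with independent uniform positions and signs, where
$$\tau^2=\min\Big\{\frac{(s-1)\,dD\log(2D)}{72\,n\varepsilon^2},\ \frac1{4s^2}\Big\}.$$
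Then $\|u\|_1\le1/2$. Let $x$ have density $1+x_a\langle u,x\rangle$. Let $y\in\{\pm1\}$ have conditional mean $\langle\theta^*,x\rangle$, with $\theta^*=(e_a-u)/2\in\Theta$.

The covariance $\Sigma=I+e_au^\top+ue_a^\top$ has eigenvalues in $[1/2,3/2]$, so Assumption 3.1 holds. Also $\|\Sigma-I\|_{\infty\to\infty}\le1/2$, as used in Remark 4.4.

**Information bound.** Since $\langle\theta^*,x\rangle=\frac12x_a(1-x_a\langle u,x\rangle)$, the record density is
$$p=1+x_a\langle u,x\rangle+\tfrac12yx_a\big(1-\langle u,x\rangle^2\big).$$
The norm of $u$ is fixed, so $\bar p=1+\frac12(1-\|u\|^2)yx_a$ depends only on $a$. We have
$$p-\bar p=\sum_ju_j\,x_ax_j-\sum_{j<l}u_ju_l\,yx_ax_jx_l .$$

Any two distinct coefficients here have a product of mean zero, because it either vanishes or contains some sign to an odd power. Moreover, $\mathbb Eu_j^2\le\tau^2/D$ and $\mathbb Eu_j^2u_l^2\le\tau^2/D$. Different anchors give different characters. So for $|f|\le1$, Parseval's identity gives
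$$\mathbb E\langle f,p-\bar p\rangle^2\le\frac2d\cdot\frac{\tau^2}{D}.$$
The channels are fixed in advance. Comparing the transcript with its product law under $\bar p$, Lemma A.5 gives
$$I(u;Z\mid a)\le\frac{18n\varepsilon^2\tau^2}{dD}\le\frac{s-1}4\log(2D).$$

**Conclusion.** The blocks of $u$ are independent, so their mutual informations with $Z$ given $a$ sum to at most this bound. Each block is uniform on $2D\ge4$ values. By Fano's inequality, any decoder errs on at least $(s-1)/4$ blocks in expectation.

Distinct values of a block of $\theta^*$ are at squared distance at least $\tau^2/2$. If nearest-point decoding of $\hat\theta$ errs on a block, that block contributes at least $\tau^2/8$ to the loss. The risk is therefore at least $(s-1)\tau^2/32$.

Finally, $(s-1)D\ge d/8$ and $\log(2D)=\Omega(\log(ed/s))$. This gives $\Omega(\min\{\Delta,1/s\})$. ∎

### B.4 Proof of Theorem 4.5

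**Upper bound: a split estimating equation.** Let $\ell=\lceil s/2\rceil$. A *candidate* consists of two sets $A',A''$ of size $\ell$ and vectors $\theta',\theta''$ supported on them, with $\|\theta'\|_1,\|\theta''\|_1\le1$ and $\theta=\theta'+\theta''\in\Theta$. Every element of $\Theta$ arises from a candidate. Define
$$\Psi=\mathbb E\Big[x\Big(\mathbf 1\{y=1\}e^{-\langle\theta',x\rangle}-\mathbf 1\{y=-1\}e^{\langle\theta'',x\rangle}\Big)\Big].$$
The conditional odds equal $e^{\langle\theta^*,x\rangle}$, so
$$\Psi=\mathbb E\Big[x\,\mathbb P(y=-1\mid x)\,e^{\langle\theta'',x\rangle}\big(e^{\langle\theta^*-\theta,x\rangle}-1\big)\Big].$$
Thus $\Psi=0$ when $\theta=\theta^*$. Since $t(e^t-1)\ge e^{-2}t^2$ for $|t|\le2$,
$$\langle\Psi,\theta^*-\theta\rangle\ge\frac{\mu}{e^3(1+e)}\|\theta-\theta^*\|^2.$$
The difference $\theta-\theta^*$ is $2s$-sparse. Hence every candidate satisfies
$$\|\theta-\theta^*\|=O(\sqrt s\,\|\Psi\|_\infty).\tag{2}$$

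**Upper bound: privatizing the equation.** Each coordinate of $\Psi$ is a difference of two values of the functions
$$F_{A,j,\sigma}(u)=\mathbb E\big[\mathbf 1\{y=\sigma\}\,x_j\,e^{\langle u,x_A\rangle}\big],\qquad |A|=\ell,\quad u\in[-1,1]^A .$$
Assign $N=\lfloor n/(2d^{\ell+1})\rfloor$ users to each triple $(A,j,\sigma)$. User $i$ receives a public multi-index $\pi_i\in\mathbb N^A$ with independent Poisson(1) entries, and reports $\mathbf 1\{y=\sigma\}x_jx_A^{\pi_i}\in[-1,1]$. Let $V_i$ be the debiased report. By the exponential series,
$$\hat F(u)=\frac{e^\ell}N\sum_iu^{\pi_i}V_i$$
is unbiased for $F(u)$.

Put $Y_\pi=N^{-1}\sum_i\mathbf 1\{\pi_i=\pi\}V_i$. Then
$$\sup_u|\hat F(u)-F(u)|\le e^\ell\sum_\pi|Y_\pi-\mathbb EY_\pi| .$$
The sum has expectation at most $c_\varepsilon N^{-1/2}\sum_\pi\sqrt{\mathbb P(\pi_1=\pi)}\le3^\ell c_\varepsilon N^{-1/2}$. Changing one pair $(\pi_i,V_i)$ changes it by at most $2c_\varepsilon/N$.

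Let $\eta$ be the largest uniform error over all triples. McDiarmid's inequality and a union bound give $\mathbb E\eta^2=O_s(\log d/(N\varepsilon^2))$.

Output $\theta'+\theta''$ for a candidate minimizing the estimated $\|\Psi\|_\infty$. A minimizer exists by compactness. Comparison with a candidate for $\theta^*$ shows that its true $\|\Psi\|_\infty$ is at most $4\eta$. Now (2) gives the upper bound.

**Lower bound: cancelling low-order moments.** Now let $\ell=\lfloor s/2\rfloor$. We use $2\ell-1$ anchor signs $z_i$ and one target sign $v$. Let
$$h=\frac1{2(2\ell-1)}\sum_iz_i ,$$
which takes exactly $2\ell$ values. For $0<\tau\le1/2$ and a function $q$ to be chosen, give $(z,v)$ the density $1+vq(h)$. Let $y$ follow the BTL model with score $h+\tau v$. With $\psi_\pm$ as in (1), the record density is
$$p=\underbrace{1+y(\psi_++q\psi_-)}_{\bar p}\ +\ v\,\big[q+y(q\psi_++\psi_-)\big].$$
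We choose $q$ to satisfy, for uniform $z$,
$$\mathbb E[q\,h^i]=0,\qquad \mathbb E[q\,\psi_+h^i]=-\mathbb E[\psi_-h^i],\qquad 0\le i<\ell.\tag{3}$$
This is a square linear system in the $2\ell$ values of $q$.

We claim that its matrix is invertible at $\tau=0$. Otherwise there are polynomials $P_1,P_2$ of degree below $\ell$, not both zero, such that $P_1(h)+P_2(h)\tanh(h/2)$ vanishes at $2\ell$ points. Then so does
$$(P_1+P_2)e^h+(P_1-P_2).$$
By Rolle's theorem, the $\ell$-th derivative of this function has at least $\ell$ zeros. That derivative is $e^h$ times a polynomial of the same degree as $P_1+P_2$. Hence $P_1+P_2=0$, and then $P_1-P_2=0$, a contradiction.

We have $|\psi_-|\le\tau$. By continuity, there is $\tau_s\in(0,1/2]$ such that for all $\tau\le\tau_s$, system (3) has a solution with $\|q\|_\infty\le C_s\tau\le1/2$. The feature density then lies in $[1/2,3/2]$. So do the eigenvalues of $\Sigma$, and Assumption 3.1 holds.

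Both $q$ and $q\psi_++\psi_-$ are symmetric functions of $z$. Averaging a monomial of degree below $\ell$ over permutations gives a polynomial in $h$ of degree below $\ell$. By (3), both functions are orthogonal to all such monomials. Thus every character in $p-\bar p$ contains $v$ and at least $\ell$ anchors. Also $\|p-\bar p\|_\infty=O_s(\tau)$.

**Lower bound: hiding the variables.** Place the $2\ell$ variables at independent uniform positions in disjoint blocks of size $D=\lfloor d/(2\ell)\rfloor\ge4$. Fill the other coordinates with independent uniform signs.

A fixed character of $\{\pm1\}^{d+1}$ occurs in $p-\bar p$ with probability at most $D^{-(\ell+1)}$. By Cauchy–Schwarz and Parseval, for $|f|\le1$,
$$\mathbb E\langle f,p-\bar p\rangle^2\le O_s(\tau^2)\,\mathbb E\sum_{\chi\text{ occurring}}\hat f(\chi)^2=O_s\big(\tau^2D^{-(\ell+1)}\big).$$
The density $\bar p$ is the average of $p$ over $v$, and it does not depend on the target's position $J$. Lemma A.5 therefore gives
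$$I(J;Z\mid\text{anchor positions})=O_s\big(n\varepsilon^2\tau^2D^{-(\ell+1)}\big).$$

Take $\tau^2=\min\{\tau_s^2,\ c_sD^{\ell+1}\log D/(n\varepsilon^2)\}$, with $c_s$ small enough that this information is at most $\frac14\log D$. By Fano's inequality, any decoder of $J$ errs with probability at least $1/4$. An error of nearest-point decoding costs at least $\tau^2/2$, so the risk is at least $\tau^2/8$. ∎

### B.5 Proof of Theorem 4.7

**(a) The protocol.** Maintain a set $W$, initially empty. In each of $s$ rounds, use new users to estimate $b$, the diagonal of $\Sigma$, and the columns of $\Sigma$ indexed by $W$. After each of the first $s-1$ rounds, compute
$$\hat g=\hat b-\hat\Sigma_{\cdot W}\hat\Sigma_{WW}^{-1}\hat b_W ,$$
using a pseudoinverse if necessary. Add the $k$ coordinates with largest $|\hat g_j|$ to $W$.

After round $s$, output a minimizer $\hat\theta$ of $\theta^\top\hat\Sigma\theta-2\langle\hat b,\theta\rangle$ over those $\theta$ with $\|\theta\|_1\le1$ and at most one nonzero entry outside $W$. Since $\Sigma$ is symmetric, all entries needed for this objective have been estimated.

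We always have $|W|=O(s^2)$, so there are $O(s^3d)$ estimates. Divide the users equally among them, and let $\eta$ be the largest error. Each error is conditionally sub-Gaussian, so
$$\mathbb E\eta^2=O\big(s^3d\log d/(n\varepsilon^2)\big).$$
It suffices to show that $\|\hat\theta-\theta^*\|=O(s^{5/2}\eta)$. The error is at most $2$, so we may assume $|W|\eta\le\mu/2$ throughout.

**Progress in one round.** Let $\theta_W=\Sigma_{WW}^{-1}b_W$, extended by zeros. Put $g=\Sigma(\theta^*-\theta_W)$ and $\delta=\|\theta^*-\theta_W\|$.

We have $\|\theta_W\|\le\sqrt{\gamma/\mu}$ and $\|\hat\Sigma_{WW}^{-1}\|_{\rm op}\le2/\mu$. Hence $\|\hat\Sigma_{WW}^{-1}\hat b_W-\theta_W\|=O(s^2\eta)$, and so $\|\hat g-g\|_\infty\le\eta'$ for some $\eta'=O(s^2\eta)$.

Since $g_W=0$,
$$\mu\delta^2\le\langle g,\theta^*-\theta_W\rangle\le\sqrt s\,\delta\,\|g_{S\setminus W}\|_\infty .$$
Suppose that $\mu\delta/\sqrt s>4\eta'$. Then some $j\in S\setminus W$ has $|g_j|\ge\mu\delta/\sqrt s$. As $\|g\|\le\gamma\delta$, at most $4\gamma^2s/\mu^2\le k$ coordinates of $g$ have magnitude at least $\mu\delta/(2\sqrt s)$. In $\hat g$, coordinate $j$ beats every coordinate below that threshold. So $j$ is added to $W$.

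There are two cases. If the supposition holds in all $s-1$ rounds, then $\theta^*$ is feasible for the final problem. If it fails in some round, then $\|\theta^*_{S\setminus W}\|\le\delta=O(s^{5/2}\eta)$ in that round, and the left side can only decrease afterwards. In both cases, some feasible $\theta^\circ$ satisfies $\|\theta^\circ-\theta^*\|=O(s^{5/2}\eta)$.

Compare the objective at $\hat\theta$ and at $\theta^\circ$. Both lie in the unit $\ell_1$ ball, so
$$\mu\|\hat\theta-\theta^*\|^2\le\gamma\|\theta^\circ-\theta^*\|^2+4\eta\|\hat\theta-\theta^\circ\|_1 .$$
The vector $\hat\theta-\theta^\circ$ is $O(s^2)$-sparse. The last term is thus $O(s\eta)\,(\|\hat\theta-\theta^*\|+\|\theta^\circ-\theta^*\|)$. Solving the quadratic inequality proves (a).

**(b) A chain of features.** Let $K=r+1\le s$, and let $\xi_1,\dots,\xi_{K+1}$ be independent uniform signs. Using independent fair coins, set each $z_i$ equal to $\xi_i$ or $\xi_{i+1}$, for $1\le i\le K$. The covariance of $z$ is tridiagonal, with diagonal $1$ and adjacent entries $1/4$. Its eigenvalues lie in $[1/2,3/2]$.

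Define $\vartheta_{K+1}=0$, $\vartheta_K=4^{-K}$, and
$$\vartheta_{l-1}+4\vartheta_l+\vartheta_{l+1}=0\qquad(2\le l\le K).$$
By downward induction, the signs alternate and $3|\vartheta_l|\le|\vartheta_{l-1}|\le4|\vartheta_l|$. So $\|\vartheta\|_1\le1$. Let $y\in\{\pm1\}$ have conditional mean $\sum_i\vartheta_iz_i$.

We claim that
$$\mathbb E[z_l\mid y,z_1,\dots,z_{l-2}]=0\qquad(2\le l\le K).\tag{4}$$
Let $U\subseteq[l-2]$ and write $z_U=\prod_{i\in U}z_i$. The variable $z_l$ is independent of all its non-neighbors jointly. Hence $\mathbb E[z_Uz_l]=0$, and $\mathbb E[z_Uz_iz_l]=0$ whenever $|i-l|\ge2$.

Now let $i=l\pm1$. With probability $1/4$, independently of $z_U$, the variables $z_i$ and $z_l$ select the same $\xi$, and their product is $1$. Otherwise $z_l$ selects a sign used by no other factor. So $\mathbb E[z_Uz_iz_l]=\frac14\mathbb E[z_U]$. It follows that
$$\mathbb E[y\,z_Uz_l]=\mathbb E[z_U]\Big(\vartheta_l+\frac{\vartheta_{l-1}+\vartheta_{l+1}}4\Big)=0.$$
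The characters $z_U$ and $yz_U$ span all functions of the conditioning variables, which proves (4).

**Hiding the chain.** Form $K$ disjoint blocks of size $D=\lfloor d/K\rfloor\ge d/(2K)$. Independently draw a uniform position $J_i$ in block $i$ and a uniform sign $\sigma_i$. Set $x_{J_i}=\sigma_iz_i$ and $\theta^*_{J_i}=\sigma_i\vartheta_i$. The other features are independent uniform signs with coefficient zero. Assumption 3.1 holds.

Let $p$ be the record density. Let $\bar p_t$ be the density obtained by resampling $x_{J_i}$ uniformly for all $i>t$. It depends only on $(J_i,\sigma_i)_{i\le t}$. In the *reference run*, the users of round $t$ have density $\bar p_t$. The channels in round $t$ of this run are then independent of $(J_i,\sigma_i)_{i\ge t}$.

**Information in one round.** Fix $(J_i,\sigma_i)_{i<t}$ and a function $f$ with $|f|\le1$. The variable $\omega=(y,z_1,\dots,z_{t-1})$ has the same law under $p$ and $\bar p_t$. Let $f_\omega$ be $f$ with the corresponding coordinates fixed. Fourier expansion gives
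$$\mathbb E_p[f\mid\omega]-\mathbb E_{\bar p_t}[f\mid\omega]=\sum_{\substack{U\subseteq\{t,\dots,K\}\\ U\not\subseteq\{t\}}}\mathbb E[z_U\mid\omega]\;\sigma_U\,\hat f_\omega(\{J_i:i\in U\}).$$
By (4), the terms with $|U|=1$ vanish.

Square the sum and average over the remaining signs and positions. The signs remove all cross terms. Each set of positions has probability $D^{-|U|}\le D^{-2}$, so Parseval's identity bounds the result by $D^{-2}$. Jensen's inequality over $\omega$ then gives
$$\mathbb E\langle f,p-\bar p_t\rangle^2\le D^{-2}.$$

**Conclusion.** By the chain rule and Lemma A.5, the expected KL divergence from the reference transcript to the true one is at most
$$\frac{9n\varepsilon^2}{D^2}\le\frac{36n\varepsilon^2K^2}{d^2}\le\frac18.$$
The reference run has only $K-1$ rounds, so its transcript is independent of $(J_K,\sigma_K)$. In that run, $\hat\theta_{J_K}\theta^*_{J_K}\le0$ with probability at least $1/2$. By Pinsker's inequality, this event has probability at least $1/4$ in the true run. The risk is therefore at least $\vartheta_K^2/4=16^{-(r+1)}/4$. ∎

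## Limitations

The lower bounds cover protocols in which each user sends one message. The rates in Theorems 4.1–4.3 are shown to match only when they are at most $1/s$. For odd $s$, the bounds in Theorem 4.5 differ by a factor of $d$. The estimator in that theorem searches over all supports. We have not optimized the dependence on $\mu$ and $\gamma$, or the power of $s$ in Theorem 4.7(a). The results are theoretical, and we report no experiments.
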